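# The Exact ML Decoding Waterfall of a Class of Regular LDPC and Tanner Codes over the AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limiting waterfall curve of maximum-likelihood (ML) decoding over the binary-input AWGN channel for a class of ensembles with fixed degrees. The class consists of regular, uniformly interleaved Tanner codes with a transitive component code that satisfy a condition on their low-weight codewords and conditions on density evolution. The average block error probability converges to a Gaussian tail in a window of width $N^{-1/2}$, and its slope is given by density evolution with two correlated noises. The bitwise MAP error probability follows the same curve up to an explicit factor. We verify the conditions for every regular LDPC ensemble of rate $1/2$ with variable degree at least 6. For any fixed rate and all sufficiently large fixed degrees, we also prove that the curve is centered at the area threshold to within $o(N^{-1/2})$.

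## 1 Introduction

The ML performance of turbo-like and low-density parity-check (LDPC) codes is usually estimated from their distance spectrum. Twitto, Sason and Shamai [1], following Miller and Burshtein [3], split a code by Hamming weight into two parts and use

$$P_{\rm e}\le P_{{\rm e}|0}(\mathcal C')+P_{{\rm e}|0}(\mathcal C''). \tag{1}$$

The part $\mathcal C''$, which contains the low weights, is handled by the union bound or the tangential-sphere bound. The bulk $\mathcal C'$ is handled by a tightened Shulman–Feder bound [2]. Such bounds are meant to approach the true waterfall curve. For fixed degrees, however, the Shulman–Feder penalty costs a constant in signal-to-noise ratio (SNR), while the waterfall narrows as the block length $N$ grows. We ask for the curve itself.

For fully random codes, the answer is the normal approximation [4]. Second-order bounds are also known for LDPC ensembles whose degrees grow with $N$ [5]. For codes of linear minimum distance, Tillich and Zémor [6] bound the width of the waterfall by $O(N^{-1/2})$, without determining its shape. The area theorem [7] bounds its limiting position, and Giurgiu, Macris and Urbanke [8] proved this bound exact for regular LDPC ensembles of large even check degree. Scaling laws for sparse-graph codes were proposed by Montanari [9]. Amraoui, Montanari, Richardson and Urbanke [10] proved one for iterative decoding over the erasure channel and conjectured that such laws hold much more widely. To our knowledge, none has been proved for ML decoding of a fixed-degree LDPC ensemble over the AWGN channel.

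Under the assumptions of Section 2.4, we prove that

$$P_{\rm e}\Big(t_N+\frac{x}{\sqrt N}\Big)\longrightarrow Q\Big(\frac{\mu^*x}{2\sqrt V}\Big).$$

Here $t=2E_{\rm s}/N_0$, the center $t_N$ tends to the area threshold $t^*$, and $\mu^*$ and $V$ are computed on a tree. We keep the role of $\mathcal C''$ in (1) and replace the bound on $\mathcal C'$ by an exact analysis.

The main step shows that, when ML decoding fails, the optimal estimates of the code bits are almost those of belief propagation (BP). This gives a central limit theorem for the posterior log-probability of the transmitted word, and hence a lower bound on $P_{\rm e}$. An area argument then shows that the lower bound is attained. We borrow the pinning method [11, 12], comparison with erasure channels [13], and the Gaussian form of Stein's method [15]. Our tree condition is a partial version of the boundary irrelevance property of [14].

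Section 2 contains preliminaries and the assumptions. Section 3 compares optimal and BP estimation, and Section 4 derives the scaling law. Section 5 verifies the assumptions for regular LDPC ensembles, and Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 The Ensemble and the Channel

Fix integers $l,r\ge2$ with $D=(l-1)(r-1)\ge2$. Let $\mathcal C_0$ be a binary linear code of length $r$ with a transitive automorphism group. Take $N$ variable nodes with $l$ sockets each and $Nl/r$ constraint nodes with $r$ sockets each, and match the sockets by a uniform interleaver. The code $\mathcal C$ consists of the words that present a word of $\mathcal C_0$ to every constraint node. A single parity-check component gives the $(l,r)$ LDPC ensemble. Put $R_N=\mathbb E\dim\mathcal C/N$.

By linearity and symmetry, we may take the input $\sigma$ uniform on $\{\pm1\}^N$ and give the decoder the syndrome at every constraint node. The graph is known to every observer. The channel output is

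$$Y_t=t\sigma+B_t,$$

where $B$ is a standard Brownian motion in $\mathbb R^N$.

Let $p_x$ be the posterior probability of the word $x$, and define

$$p_{\max}=\max_xp_x,\qquad m_t=\sum_xp_xx,\qquad F_t=-\ln p_\sigma .$$

The ensemble-average probability of correct ML decoding is $P_{\rm c}(t)=1-P_{\rm e}(t)=\mathbb Ep_{\max}$. It is continuous and nondecreasing. We write $P_{\rm b}(t)$ for the average error probability of bitwise MAP decoding of the code bits.

Information is measured in nats, $h$ is the binary entropy function, and $|\cdot|$ is the Euclidean norm. Constants $C$ may change from line to line. They do not depend on $N$, on $t$ in a fixed bounded interval, or on the tree depth $n$ used below.

### 2.2 Entropy and Estimation Error

Let $H(t)=\mathbb EF_t$ and $\mathcal E(t)=\frac1N\mathbb E|\sigma-m_t|^2$. The I-MMSE relation [16] gives

$$H(t)=NR_N\ln2-\frac N2\int_0^t\mathcal E=\frac N2\int_t^\infty\mathcal E. \tag{2}$$

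Suppose that one observer knows $J$ more binary functions of $\sigma$ than another. Applying the same relation to both shows that their posterior means satisfy

$$\int_0^\infty\mathbb E|m'_t-m''_t|^2\,dt\le2J. \tag{3}$$

Let $G$ be the graph, and let $G'$ be obtained from it by transposing two random sockets. The spectral gap of random transpositions [17] gives

$$\operatorname{Var}f(G)\le CN\,\mathbb E\big(f(G)-f(G')\big)^2. \tag{4}$$

A transposition alters at most two syndromes, so it changes $\mathbb E[F_t\mid G]$ by a bounded amount. Given $G$, the variable $F_t$ is a $2\sqrt{tN}$-Lipschitz function of the standardized noise. Hence $\operatorname{Var}F_t\le CN$.

The probability that decoding is correct while $F_t>y$ equals $\mathbb E[p_{\max};p_{\max}<e^{-y}]$. This gives the first inequality below. The second follows by taking $y=H(t)/2$ and applying Chebyshev's inequality:

$$P_{\rm c}(t)\le\Pr(F_t\le y)+e^{-y},\qquad P_{\rm c}(t)\le \frac{CN}{H(t)^2}. \tag{5}$$

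A symmetric channel is a mixture of binary symmetric channels with crossover probabilities $(1-a)/2$. We call $a$ the *bias*. If $Z$ is the output of such a channel with input $\xi$, and $(U,W)-\xi-Z$ is a Markov chain, then strong data processing [18] gives

$$I(U;Z\mid W)\le\mathbb E[a^2]\;I(U;\xi\mid W). \tag{6}$$

Equality holds for an erasure channel.

### 2.3 Density Evolution

Let $\mathbb T_n$ be the computation tree with $n$ layers of constraints whose root variable has $l$ constraints. Let $\mathbb T'_n$ be the same tree with $l-1$ constraints at the root. The variables in the last layer are *leaves*, and the others are *inner*.

The *local observation* $L$ consists of the syndromes in the tree and the channel outputs of its inner variables. Transitivity of $\mathcal C_0$ makes this observation model independent of the socket labels.

Let $b_n$ be the posterior mean of the root of $\mathbb T_n$ given $L$. This is the BP estimate. It is a bounded martingale in $n$, and we denote its limit by $b_\infty$. Put

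$$\mu_n(t)=1-\mathbb Eb_n^2,\qquad \mu(t)=1-\mathbb Eb_\infty^2=\inf_n\mu_n(t).$$

Each $\mu_n$ is continuous and nonincreasing, so $\mu$ is nonincreasing and left-continuous.

Call $n$ *admissible* if $\mathbb T_n$ has at most $N^{1/200}$ nodes. For admissible $n$, let $\mathbf b_t$ be the vector of depth-$n$ BP estimates in the finite graph, with entry zero where the neighborhood is not a tree. By orthogonality of conditional expectations,

$$\tfrac1N\mathbb E|m_t-\mathbf b_t|^2=\mu_n(t)-\mathcal E(t)+O(N^{-3/5}). \tag{7}$$

For fixed $n$, the average of a bounded function of the noise over all depth-$n$ neighborhoods converges in mean square to its tree expectation. Indeed, each neighborhood meets only boundedly many others. We refer to this as the *local law of large numbers*.

### 2.4 Assumptions

**(H0)** We have $R_N\to R>0$, and there is a number $t^*$ with

$$\frac12\int_0^{t^*}\mu(t)\,dt=R\ln2,\qquad \mu^*\triangleq\mu(t^*)>0 .$$

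**(H1)** There are $\delta\in(0,\frac12)$ and $t_1\in[0,t^*)$ with the following property. Let $\mathcal C''$ consist of the codewords of weight less than $\delta N$. Let $u_N$ be the ensemble average of $P_{{\rm e}|0}(\mathcal C'')$ at SNR $t_1$, with ties counted as errors. Then $u_N\to0$.

**(H2)** There is $q\in(1-2\delta,1)$ with the following property. Let $Z$ reveal each leaf independently with probability $q$. Let $\varepsilon_n(t)$ be the larger of the values of $I(\sigma_{\rm root};Z\mid L)$ on $\mathbb T_n$ and $\mathbb T'_n$. Then $\varepsilon_n(t)\to0$ for every $t\le t^*$.

Any of the bounds used for $\mathcal C''$ in [1] can serve to check (H1). Condition (H2) compares two runs of density evolution, one started without information and one started from an erasure channel. Each $\varepsilon_n$ is continuous in $t$.

These assumptions are in force in Sections 3 and 4. By (2) and (7), $\liminf H(t)/N>0$ for $t<t^*$. Hence (5) gives

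$$P_{\rm c}(t)=O(1/N)\qquad\text{for each fixed }t<t^*. \tag{8}$$

To define the slope of the waterfall, send the all-ones word on the infinite tree at SNR $t^*$. Let $b_\infty$ and $b_\infty^\rho$ be the estimates obtained from the standardized noises $g$ and $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent copy of $g$. Set

$$V=t^*\int_0^1\mathbb E\big[(1-b_\infty)(1-b_\infty^\rho)\big]\,d\rho,\qquad \alpha=\frac{\mu^*}{2\sqrt V},\qquad \beta=\frac{1-\mathbb E|b_\infty|}2. \tag{9}$$

By the Hermite expansion, the integrand is at least $(\mathbb E[1-b_\infty])^2=(\mu^*)^2$. Thus $V>0$.

## 3 Estimation when Decoding Fails

From now on $t\le t^*+1$. The symbol $e_N=e_N(t)$ denotes a nonnegative function, possibly different at each occurrence, with

$$\int_0^{t^*+1}e_N(t)\,dt=O(N^{-0.51})$$

uniformly in admissible $n$.

### 3.1 A Dichotomy for the Posterior

The first lemma says that the posterior is essentially either concentrated on one word or spread over words that are far apart.

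**Lemma 1.** For every $c>0$, with constants depending on $c$,

$$\mathbb E[1-p_{\max};\,p_{\max}\ge c]\le Cu_N+e_N\qquad(t\ge t_1), \tag{10}$$

$$\Pr\big(|m_t|^2>(1-2\delta+c)N\big)\le P_{\rm c}+Cu_N+e_N\qquad(t\ge0). \tag{11}$$

*Proof.* Let $\nu$ be the conditional probability that two independent posterior samples are distinct and at Hamming distance less than $\delta N$. We may take the first sample to be $\sigma$. By symmetry, on at least half of this event the second sample is at least as likely as the first. The error probability of $\mathcal C''$ is nonincreasing in $t$, so $\mathbb E\nu\le2u_N$ for $t\ge t_1$.

The posterior satisfies $dp_x=p_x(x-m_t)\cdot d\tilde B_t$, where $d\tilde B_t=dY_t-m_t\,dt$ is the innovation Brownian motion. Apply Itô's formula to $\sum_x[p_x+(1-p_x)\ln(1-p_x)]$, which lies in $[0,1]$. After localization, we obtain

$$\mathbb E\int_0^\infty\sum_x\frac{p_x^2}{1-p_x}\,|x-m_t|^2\,dt\le2 .$$

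A code with only one word contributes zero here and in (10).

Let $\hat x$ be the most likely word. Write $1-p_{\max}=f+f'$, where $f$ is the posterior mass at distance at least $\delta N$ from $\hat x$. Then

$$|\hat x-m_t|\ge2\delta f\sqrt N,\qquad f'\le\frac{\nu}{p_{\max}},\qquad 1-p_{\max}\le\frac{f^2}{1-p_{\max}}+2f'.$$

The last two displays prove (10).

Computing the expected inner product of two posterior samples gives

$$|m_t|^2/N\le1-2\delta+p_{\max}+\nu .$$

The event in (11) therefore forces $\nu\ge c/2$ or $p_{\max}\ge c/2$. For $t\ge t_1$, inequality (11) follows from (10) and Markov's inequality.

For $t<t_1$, use the submartingale $(|m_t|^2/N-1+2\delta)^+$. Its mean is at most $P_{\rm c}(t_1)+2u_N$, so (8) and Markov's inequality finish the proof. □

### 3.2 Comparison with Belief Propagation

Let $K=\lfloor N^{1/5}\rfloor$, and fix disjoint sets $A_1,A_2,A_3$ of $K$ constraint nodes each. The *diluted observer* receives everything except the syndromes at these nodes.

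**Lemma 2.** Let $n$ be admissible.

(a) The estimation error satisfies

$$\mathcal E\ge\mu_nP_{\rm e}-CN^{-0.17}P_{\rm c}-C(\varepsilon_n+u_N)-e_N. \tag{12}$$

(b) Fix a set $A_0$ of two further constraint nodes, and withhold their syndromes from the diluted observer. Let $o$ be the variable on a given socket of $A_0$, and reveal the bits on the other sockets of $A_0$. Let $m_o$ be the resulting posterior mean of $\sigma_o$. Let $b_o$ be its estimate from the neighborhood $\mathbb T'_n$ that omits the given socket, or zero if that neighborhood is not a tree. Then

$$\mathbb E(m_o-b_o)^2\le C(P_{\rm c}+\varepsilon_n+u_N)+e_N .$$

*Proof.* We treat both cases together. The same estimate is made three times, and each use reduces the error in the preceding one.

*Step 1: three observers.* In case (a), let $o_1$ be a fixed variable and put $A_0=U_1=\emptyset$. In case (b), let $o_1=o$ and let $U_1$ be the set of revealed variables. For $j=2,3$, let $o_j$ be the variable on the first socket of $A_{j-1}$.

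Let $T_j$ be the depth-$n$ neighborhood of $o_j$ in the whole graph, omitting the edge, if any, by which $o_j$ was specified. Let $U_{j+1}$ consist of $U_j$, the variables of $T_j$, and the variables on all sockets of $A_j$ except the first.

Write $A=A_0\cup\dots\cup A_3$. Let $\Omega_j$ be the event that:

- $T_1,\dots,T_j$ are disjoint trees containing no node of $A$;
- the sockets of $A$ carry distinct variables;
- none of these variables lies in the trees, except for the roots specified through those sockets.

Checking this event exposes $O(K)$ edges, so it fails with probability $O(K^2/N)=O(N^{-3/5})$. At stage $j$ we condition on $\Omega_j$. Adding or removing such conditioning changes bounded expectations by $O(N^{-3/5})$.

Let $P=\lfloor N^{0.19}\rfloor$, and let $\theta$ be independent and uniform on $\{0,\dots,P-1\}$. The observation $\mathcal I_j$ consists of $\theta$, $Y_t$, the syndromes outside $A$, the bits in $U_j$, and the bits on the first $\theta$ sockets of $A_j$. Let $m^{(j)}$ be the posterior mean of $\sigma_{o_j}$ given $\mathcal I_j$. Let $b^{(j)}$ be its posterior mean given the local observation $L_j$ on $T_j$.

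The *cavity observation* $\mathcal K_j$ is $\mathcal I_j$ with $L_j$ deleted. Given $\mathcal K_j$, the inner bits of $T_j$ are uniform and independent of its $k$ leaf bits. Let $\pi$ be the conditional law of the leaf bits, let $\bar\pi$ be the product of its marginals, and put

$$\tau_j=\mathbb E\,{\rm KL}(\pi\|\bar\pi).$$

We identify a law on $\{\pm1\}$ with its mean, and write ${\rm He}(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Recall that ${\rm He}\le\min(2,{\rm KL})$ and $(m-b)^2\le4\,{\rm He}(m,b)$. Put $d_j=\mathbb E\,{\rm He}(m^{(j)},b^{(j)})$.

*Step 2: the leaves are nearly independent.* Let $\Sigma_j$ consist of the sockets of $A_j$ and the constraint sockets to which the leaves of $T_j$ are attached. Put $s=|\Sigma_j|$.

Condition on the earlier trees and on all edges of $T_j$ except its leaf edges. Permuting the attachments of the sockets in $\Sigma_j$ preserves both $\Omega_j$ and the law of the graph. It does not change the cavity observation, apart from the choice of the $\theta$ revealed bits. The bits on $\Sigma_j$ are therefore exchangeable.

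Let $\eta_i$ be the average conditional entropy of one of these bits, given $i$ others and the cavity observation with $\theta=0$. The sequence $\eta_i$ is nonincreasing, and

$$\tau_j=\mathbb E\Big[k\eta_\theta-\sum_{i<k}\eta_{\theta+i}\Big]\le\frac{k^2}P(\eta_0-\eta_{s-1}).$$

For $j<3$, take the distinguished bit to be $\sigma_{o_{j+1}}$. On $\Omega_{j+1}$, the conditioning in $\eta_0$ contains $L_{j+1}$, and the conditioning in $\eta_{s-1}$ is contained in $\mathcal I_{j+1}$. Thus

$$\eta_0-\eta_{s-1}\le\mathbb E\,{\rm KL}(m^{(j+1)}\|b^{(j+1)})+O(N^{-3/5}).$$

The event that $b^{(j+1)}$ gives some value probability less than $1/N$ contributes at most $h(1/N)$ to this expectation. Outside that event the likelihood ratio is at most $N$, so ${\rm KL}\le C\ln N\cdot{\rm He}$. Since $k\le N^{1/200}$, there is $\lambda=O(N^{-0.17})$ such that

$$\tau_3\le\lambda,\qquad \tau_j\le\lambda\,(d_{j+1}+N^{-3/5})\quad(j=1,2). \tag{13}$$

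*Step 3: weak leaves do not matter.* Let $E_j$ be the event that the mean square of the posterior means given $\mathcal K_j$, taken over the $s-\theta$ unrevealed sockets of $\Sigma_j$, exceeds $q$.

Consider the auxiliary model in which $\pi$ is replaced by $\bar\pi$. Denote its expectation by $\bar{\mathbb E}$ and its posterior mean at the root by $\bar m$. The chain rule gives $\mathbb E\,{\rm KL}(m^{(j)}\|\bar m)\le\tau_j$.

By sign symmetry, the auxiliary model amounts to observing the leaves through independent binary symmetric channels. By exchangeability, their biases are sampled without replacement from a list of $s-\theta$ values. For large $N$, this sampling law is at most twice the law of sampling with replacement.

With replacement, every leaf is seen through the same symmetric channel. On $E_j^c$, its mean-square bias is at most $q$. By (6), replacing these channels one at a time by erasure channels that reveal with probability $q$ can only increase the information about the root. Hence

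$$\bar{\mathbb E}[{\rm He}(\bar m,b^{(j)});E_j^c]\le2\varepsilon_n .$$

Now use $\pi\le2\bar\pi+2(\sqrt\pi-\sqrt{\bar\pi})^2$ and the triangle inequality for $\sqrt{\rm He}$. They give

$$\mathbb E[{\rm He}(m^{(j)},b^{(j)});E_j^c]\le8\varepsilon_n+10\tau_j. \tag{14}$$

*Step 4: strong leaves are no more likely than successful decoding.* We claim that

$$\Pr(E_j)\le P_{\rm c}+Cu_N+e_N. \tag{15}$$

Let $m^+$ be the vector of posterior means after all withheld syndromes are added to $\mathcal I_j$. Let $m^-$ be the vector after the syndromes of $T_j$ are deleted from $\mathcal I_j$. On $\Sigma_j$, the vector $m^-$ agrees with the cavity means. By (3),

$$\mathbb E|m^+-m^-|^2+\mathbb E|m^+-m_t|^2\le Ne_N. \tag{16}$$

Put $q_i=1-2\delta+i\gamma$, with $\gamma$ chosen so that $q_6=q$. Let $\langle v\rangle$ be the mean square of $v$ over the sockets of the last $K-P$ nodes of $A_j$.

The definition of $m^+$ does not refer to the labels of these nodes. Before conditioning on $\Omega_j$, they are therefore a uniform sample from all but $O(K)$ of the constraint nodes. Regularity and Hoeffding's inequality give

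$$\langle m^+\rangle\le|m^+|^2/N+\gamma,$$

except with probability exponentially small in $K$.

On $E_j$ we have $\langle m^-\rangle>q_5$, because $P+k=o(K)$. Given the observation that defines $m^-$, Jensen's inequality shows that $\langle m^+\rangle>q_4$ with conditional probability at least $\gamma$. Consequently,

$$\gamma\Pr\big(E_j,\ |m^-|^2\le q_2N\big)\le\Pr\big(|m^+|^2>q_3N,\ |m^-|^2\le q_2N\big)+e_N .$$

By (16), the right side is of type $e_N$. Also by (16),

$$\Pr(|m^-|^2>q_2N)\le\Pr(|m_t|^2>q_1N)+e_N .$$

Now (11) proves (15).

*Step 5: conclusion.* Put $\zeta=P_{\rm c}+\varepsilon_n+u_N$. Inequalities (14) and (15) give $d_j\le C\zeta+10\tau_j+e_N$. Inserting this twice into (13), we get

$$\tau_1\le C\lambda\zeta+C\lambda^3+e_N\le CN^{-0.17}\zeta+e_N .$$

Thus $d_1\le C\zeta+e_N$. Removing the $\theta$ revealed bits by Jensen's inequality proves (b).

In case (a), the product $\sigma_{o_1}b^{(1)}$ depends only on the values $\sigma_iY_{t,i}$ at inner variables. It is therefore independent of $E_1$. Since $E_1$ is determined by $\mathcal I_1$,

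$$\mathbb E[(m^{(1)}-b^{(1)})^2;E_1]\le\mathbb E[(\sigma_{o_1}-b^{(1)})^2;E_1]=\mu_n\Pr(E_1).$$

Together with (14), (15) and the bound on $\tau_1$, this shows that

$$\mathbb E(\sigma_{o_1}-m^{(1)})^2=\mu_n-\mathbb E(m^{(1)}-b^{(1)})^2$$

is at least the right side of (12). The diluted observer does no better, and by symmetry the same bound holds at every variable. By (3), restoring the withheld syndromes changes the average error by $e_N$. □

## 4 The ML Decoding Error Probability

Below, $\omega(\eta)$ denotes a quantity that tends to zero with $\eta$.

### 4.1 A Central Limit Theorem

Call a sequence $t_0=t_0(N)$ *regular* if, for each fixed $n$, the error functions of Lemma 2 tend to zero at $t_0$. A regular sequence can be chosen in any prescribed intervals of length $cN^{-1/2}$. To see this, sum the error functions over $n\le\ln\ln N$; the integral of the sum is $o(N^{-1/2})$.

**Lemma 3.** If $t_0\to t^*$ is regular and $P_{\rm c}(t_0)\le\eta$, then

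$$\limsup_N\ \sup_z\Big|\Pr\big(F_{t_0}-H(t_0)>z\sqrt{NV}\big)-Q(z)\Big|\le\omega(\eta).$$

*Proof.* First fix the graph and take $\sigma=\mathbf1$. As a function of the standardized noise $g$, the variable $F=F_{t_0}$ has gradient $\sqrt{t_0}\,(m(g)-\mathbf1)$. Gaussian integration by parts gives $\operatorname{Cov}(F,\varphi(F))=\mathbb E[\varphi'(F)\Gamma]$, where

$$\Gamma=t_0\int_0^1(\mathbf1-m(g))\cdot(\mathbf1-m(g^\rho))\,d\rho .$$

Apply this identity to the solution of Stein's equation for a half-line, whose derivative is bounded by 1. It shows that $(F-\mathbb E[F\mid G])/\sqrt{NV}$ is within Kolmogorov distance $\mathbb E[\,|1-\Gamma/(NV)|\mid G\,]$ of a standard Gaussian.

By (7) and (12),

$$\limsup\tfrac1N\mathbb E|m_{t_0}-\mathbf b_{t_0}|^2\le\eta+C\varepsilon_n(t^*).$$

Replace $m$ by $\mathbf b$ in $\Gamma$, apply the local law of large numbers, and let $n\to\infty$. This yields

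$$\limsup\mathbb E|\Gamma/N-V|\le C\sqrt\eta .$$

It remains to show that $\limsup\frac1N\operatorname{Var}\mathbb E[F\mid G]\le\omega(\eta)$. We may use the conditional entropy of the diluted observer instead, since the two differ by $O(K)$.

Apply (4). Except with probability $o(1)$, the transposition involves two distinct constraint nodes outside $A_1\cup A_2\cup A_3$. Let $S$ be their syndromes, $\xi_1,\dots,\xi_{2r}$ their bits, and $\mathcal J$ the rest of the observation. Then

$$H(\sigma\mid\mathcal J,S)=H(\sigma\mid\mathcal J)-H(S\mid\mathcal J),$$

and the transposition leaves the first term unchanged.

With probability tending to one, the $2r$ bits have disjoint tree neighborhoods of type $\mathbb T'_n$ whose local observations $L=(L_1,\dots,L_{2r})$ are part of $\mathcal J$. The entropy $H(S\mid L)$ is the same for all such graphs. Moreover,

$$0\le H(S\mid L)-H(S\mid\mathcal J)\le\sum_i\big[H(\xi_i\mid L_i)-H(\xi_i\mid\mathcal J,(\xi_{i'})_{i'\ne i})\big].$$

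By Lemma 2(b) and uniform continuity of $h$, the mean of the right side is at most $\omega(\eta)$ after $N\to\infty$ and then $n\to\infty$. All these entropy differences are bounded, so (4) gives the required variance estimate. □

### 4.2 The Scaling Law

**Theorem 1 (Block and Bit Error Probabilities).** Assume (H0)–(H2), and choose $t_N$ with $P_{\rm e}(t_N)=\frac12$. Then $t_N\to t^*$. With $\alpha$ and $\beta$ as in (9), for every real $x$,

$$P_{\rm e}\Big(t_N+\frac x{\sqrt N}\Big)\to Q(\alpha x),\qquad P_{\rm b}\Big(t_N+\frac x{\sqrt N}\Big)\to\beta\,Q(\alpha x).$$

*Proof. The threshold.* Integrate (12) over $[0,t^*]$, use (8), and let $N\to\infty$ and then $n\to\infty$. By (2) and (H0), this gives $H(t^*)=o(N)$.

Hence, for any $t>t^*$, there are points in $(t^*,t)$ at which both $\mathcal E$ and the error function in (11) tend to zero. At these points $|m|^2/N\to1$ in probability, so (11) gives $P_{\rm c}(t)\to1$. Together with (8), this proves $t_N\to t^*$.

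*The starting point.* Fix a small $\eta>0$. Choose $s_N$ with $P_{\rm c}(s_N)=\eta$, and choose a regular $t_0\in[s_N-N^{-1/2},s_N]$. Then $t_0\to t^*$, and (2) and (5) give $H(t_0)=O(\sqrt N)$. The nonnegative variables

$$\Theta_N=\frac{2F_{t_0}}{\mu^*\sqrt N}$$

therefore have bounded second moments. From any subsequence we can extract a further one along which $\Theta_N\to\Theta$ in law and $P_{\rm e}(t_0+x/\sqrt N)\to p(x)$ for all $x\ge0$. Along it, $\mathbb E\Theta_N\to\mathbb E\Theta$.

*The lower bound.* Itô's formula gives

$$dF_t=(m_t-\sigma)\cdot dY_t+\tfrac12(N-|m_t|^2)\,dt .$$

Split $m_t-\sigma$ at $\mathbf b_t$, and use the two representations $dY_t=\sigma\,dt+dB_t=m_t\,dt+d\tilde B_t$. We obtain

$$dF_t=-\tfrac12|\sigma-\mathbf b_t|^2dt+\tfrac12|m_t-\mathbf b_t|^2dt+(\mathbf b_t-\sigma)\cdot dB_t+(m_t-\mathbf b_t)\cdot d\tilde B_t .$$

Over an interval of length $x/\sqrt N$, each stochastic integral has second moment $O(\sqrt N)$. The second drift term is nonnegative, and the local law of large numbers applies to the first. Thus

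$$F_{t_0+x/\sqrt N}\ge F_{t_0}-\tfrac12\mu_n(t^*)\,x\sqrt N-o_{\Pr}(\sqrt N).$$

Apply (5) with $y=N^{1/3}$, and then let $n\to\infty$. This yields

$$p(x)\ge\Pr(\Theta>x). \tag{17}$$

*The matching area.* By (2), for every $X>0$,

$$\mathbb E\Theta_N\ge\frac1{\mu^*}\int_0^X\mathcal E(t_0+x/\sqrt N)\,dx .$$

Insert (12), and let $N$, $n$ and $X$ tend to infinity in that order. We get

$$\int_0^\infty p(x)\,dx\le\mathbb E\Theta=\int_0^\infty\Pr(\Theta>x)\,dx .$$

So (17) is an equality for almost every $x$.

Put $\hat t_N=t_0+2H(t_0)/(N\mu^*)$. Lemma 3 and monotonicity now give

$$\limsup_N\ \sup_t\big|P_{\rm e}(t)-Q\big(\alpha\sqrt N(t-\hat t_N)\big)\big|\le\omega(\eta).$$

For $t\le t_0$, we used $P_{\rm c}(t)\le\eta$ and $F_{t_0}\ge0$. Evaluating at $t=t_N$ shows that

$$\limsup_N\sqrt N\,|t_N-\hat t_N|\le\omega(\eta). \tag{18}$$

Letting $\eta\to0$ proves the claim for $P_{\rm e}$.

*Bit errors.* Fix $c>0$, and let $\mathcal S=\{p_{\max}\ge c\}$. Since $P_{\rm b}$ is monotone and $Q$ is continuous, it suffices to consider regular points of the window at which the error function in (10) also tends to zero. At such points,

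$$\mathbb E[\,|\sigma-m_t|^2;\mathcal S\,]=o(N),\qquad P_{\rm c}-c\le\Pr(\mathcal S)\le P_{\rm c}+o(1).$$

Hence $\mathcal S$ contributes $\mu_n\Pr(\mathcal S)+o(1)$ to $\frac1N\mathbb E|m_t-\mathbf b_t|^2$. By (7) and (12), its complement contributes at most $c+C\varepsilon_n+o(1)$.

In $P_{\rm b}=\frac1{2N}\sum_i\mathbb E(1-|m_{t,i}|)$, we may therefore replace $m_t$ by $\sigma$ on $\mathcal S$ and by $\mathbf b_t$ outside $\mathcal S$. Apply the local law of large numbers, and let $n\to\infty$ and $c\to0$. □

### 4.3 The Center of the Waterfall

**Theorem 2 (Exact Centering).** In addition to (H0)–(H2), assume that

$$R_N=R+o(N^{-1/2}),\qquad u_N=o(N^{-1/2}),\qquad \int_0^{t^*}\varepsilon_n\,dt=O(D^{-101n}).$$

Then $t_N=t^*+o(N^{-1/2})$, so Theorem 1 holds with $t^*$ in place of $t_N$.

*Proof.* Integrate (12) for fixed $n$, and let $N\to\infty$. Since $\limsup\mathcal E\le\mu$ by (7), we get

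$$\int_0^{t^*}(\mu_n-\mu)\le C\int_0^{t^*}\varepsilon_n .$$

Now take the largest admissible $n$. Then $D^n$ is of order $N^{1/200}$, so both sides are $o(N^{-1/2})$. From (2), (7) and (12), uniformly for $t\le t^*$,

$$\Big|H(t)-\frac N2\int_t^{t^*}\mu\Big|\le CN\int_0^tP_{\rm c}+o(\sqrt N). \tag{19}$$

Take $t_0$ as in the proof of Theorem 1. For small $\eta$ and large $N$, inequality (12) gives $\mathcal E(t_0)\ge\mu^*/2$. Since $\mathcal E$ is nonincreasing, $H(t)\ge N\mu^*(t_0-t)/4$ for $t\le t_0$. By (5),

$$\int_0^{t_0}P_{\rm c}\le\int_0^\infty\min\Big(\eta,\frac C{Ns^2}\Big)ds\le C\sqrt{\eta/N}.$$

Lemma 3 and $F_{t_0}\ge0$ imply $H(t_0)\ge\sqrt{NV}$ when $\eta$ is small and $N$ is large. If $t_0\ge t^*$, this contradicts (19) at $t=t^*$. So $t_0<t^*$.

We can now apply (19) at $t_0$. Using $H(t_0)=O(\sqrt N)$ and the left-continuity of $\mu$, we obtain

$$\limsup\sqrt N\,|\hat t_N-t^*|\le C\sqrt\eta .$$

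Combine this with (18) and let $\eta\to0$. □

*Discussion:* If $b_\infty$ is replaced by the uncoded estimate $\tanh Y$, then (H0) says that the rate equals capacity, and $V$ is the channel dispersion. Theorem 2 then takes the form of the normal approximation for random codes. For a sparse ensemble, the same formula holds with the BP estimate in place of the uncoded one. BP itself fails to decode at $t^*$, yet its residual errors determine both the position and the slope of the ML waterfall.

## 5 Applications

This section concerns regular LDPC ensembles with $3\le l<r$ and $R=1-l/r$.

### 5.1 Checking the Assumptions

**The rate.** With probability tending to one, the dimension exceeds $NR$ by at most one [20, Lemma 3.27]. Its variance is $O(N)$ by (4). The Cauchy–Schwarz inequality then gives $R_N=R+o(N^{-1/2})$.

**The distance spectrum.** Put $f(x)=\frac12[(1+x)^r+(1-x)^r]$. The average number of codewords of weight $w$ satisfies

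$$\bar A_w\le\binom Nw\binom{Nl}{wl}^{-1}\inf_{x>0}\frac{f(x)^{Nl/r}}{x^{wl}} .$$

Let $\gamma(\delta)$ be the exponential growth rate of the right side at $w=\delta N$. Gallager [19, Appendix A] showed that $\gamma$ is negative near zero and has exactly one zero in $(0,\frac12)$. The choice $x=\delta/(1-\delta)$ gives

$$\gamma(\delta)\le h(\delta)-\frac lr\ln\frac2{1+(1-2\delta)^r}. \tag{20}$$

For small weights, $f(x)\le e^{r^2x^2/2}$ and $\binom{Nl}{wl}\ge\binom Nw^l$ give

$$\bar A_w\le\big[(er)^{l/2}(w/N)^{l/2-1}\big]^w .$$

So whenever the right side of (20) is negative, (H1) holds with $t_1=0$ and $u_N=O(N^{1-l/2})$.

**Density evolution.** Let ${\rm mmse}(t)=1-\mathbb E\tanh(t+\sqrt t\,g)$, with $g$ a standard Gaussian. The channel capacity is $I(t)=\frac12\int_0^t{\rm mmse}$.

**Lemma 4.** Let $0<\epsilon\le{\rm mmse}(\bar t)$, and define

$$x_0=1-q,\qquad x_{j+1}=\epsilon\big(1-(1-x_j)^{r-1}\big)^{l-1}.$$

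Suppose that $x_j\ge x_*>0$ for all large $j$, and that

$$\kappa\triangleq D(1-x_*)^{r-2}<1,\qquad \big(1-(1-x_*)^{r-1}\big)^l\,I(\bar t)>R\ln2 . \tag{21}$$

Then (H0) holds with $t^*<\bar t$, and $\varepsilon_n=O(\kappa^n)$ uniformly on $[0,\bar t]$.

*Proof.* Mean-square biases multiply at a parity check. Two independent observations of a bit, with biases $a$ and $a'$, leave mean-square error

$$\frac{(1-a^2)(1-a'^2)}{1-a^2a'^2}\ge(1-a^2)(1-a'^2).$$

By induction, a variable at height $j$ in the tree has mean-square error at least $x_j$ given its subtree, with or without the revealed leaves. In particular,

$$\mu(t)\ge{\rm mmse}(t)\big(1-(1-x_*)^{r-1}\big)^l\qquad(t\le\bar t),$$

which proves (H0).

Let $\iota_j$ be the extra information that the revealed leaves give about a variable at height $j$. For a variable at height $j+1$, add the revealed leaves of its $D$ child subtrees one subtree at a time. Even if the parent bit is supplied, everything outside one child's subtree observes that child with mean-square bias at most $(1-x_j)^{r-2}$. By (6) and the chain rule,

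$$\iota_{j+1}\le D(1-x_j)^{r-2}\iota_j .$$

At the root of $\mathbb T_n$, the factor $D$ becomes $l(r-1)$. The bound on $\varepsilon_n$ follows. □

### 5.2 Ensembles of Rate One Half

**Corollary 1.** The conclusions of Theorem 1 hold for every $(l,2l)$ LDPC ensemble with $l\ge6$.

*Proof.* Take $\delta=0.085$, $q=0.84$, $\bar t=1.15$, $\epsilon=0.38$ and $x_*=0.36$. For $r\ge12$, the right side of (20) is less than $0.291-0.295<0$.

We use the standard values ${\rm mmse}(1)>0.449$ and $I(1)>0.336$. Since ${\rm mmse}'=-\mathbb E(1-\tanh^2Y)^2\ge-{\rm mmse}$, they imply ${\rm mmse}(\bar t)>0.386$ and $I(\bar t)>0.364$.

For $l=6$, the numbers $x_1,\dots,x_7$ are at least

$$0.171,\quad0.192,\quad0.229,\quad0.28,\quad0.33,\quad0.35,\quad0.36,$$

and all later iterates are at least $0.36$. Furthermore,

$$\kappa=55\cdot0.64^{10}<0.64,\qquad (1-0.64^{11})^6\cdot0.364>0.348>\tfrac12\ln2 .$$

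This proves (21) for $l=6$.

For $0\le u\le0.84$ and $l\ge6$, both $(1-u^{2l-1})^{l-1}$ and $(1-u^{2l-1})^l$ are nondecreasing in $l$. This follows by expanding their logarithms and using $\frac65u^2<1$. The quantity $(l-1)(2l-1)\,0.64^{2l-2}$ decreases in $l$. Hence the same constants work for every $l\ge6$. □

### 5.3 Ensembles of Any Fixed Rate

**Corollary 2.** For every rational $R\in(0,1)$ there is $l_0$ with the following property. For every fixed $(l,r)$ LDPC ensemble of design rate $R$ with $l\ge l_0$, and every real $x$,

$$P_{\rm e}\Big(t^*+\frac x{\sqrt N}\Big)\to Q(\alpha x),\qquad P_{\rm b}\Big(t^*+\frac x{\sqrt N}\Big)\to\beta\,Q(\alpha x).$$

*Proof.* Choose $\delta\in(0,\frac12)$ with $h(\delta)<(1-R)\ln2$, and choose $\bar t$ with $I(\bar t)>R\ln2$. Put $q=1-\delta$, $\epsilon={\rm mmse}(\bar t)$ and $x_*=\min(\delta,\epsilon/2)$.

As the degrees grow at fixed rate, $(1-x_*)^r$ decreases exponentially, while $D$ grows quadratically. So for large degrees the recursion preserves $x_j\ge x_*$, both conditions in (21) hold, and $\kappa\le D^{-101}$. The right side of (20) is also negative, which gives $u_N=O(1/N)$. Theorem 2 applies. □

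## 6 Conclusions

For regular Tanner ensembles satisfying (H0)–(H2), we obtained the limiting ML waterfall over the binary-input AWGN channel, including its slope and the corresponding bitwise MAP error probability. The distance spectrum is needed only to dispose of the low-weight subcode. The result is unconditional for regular LDPC ensembles of rate $1/2$ with $l\ge6$, and for sufficiently large fixed degrees at any fixed rate.

Centering to within $o(N^{-1/2})$ is proved only under the stronger assumptions of Theorem 2. In Corollary 1, we prove only that the center converges to $t^*$. We have not verified the assumptions for the $(3,6)$ ensemble. The analysis does not cover irregular ensembles, convolutional components, or the error floor.
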